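# THE EXACT FEASIBILITY OF SAMPLING AND DISCARDING FOR SEPARABLE PROGRAMS, AND A WISHART LOWER BOUND FOR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance-constrained program is often replaced by a program with $N$ sampled constraints, $k$ of which may be violated. For convex programs and $k=0$, the worst-case law of the violation probability is known exactly. In this paper, we obtain exact laws for every $k$ in several classes of programs. The main class is that of *separable* constraints $g(x)\ge\xi(\delta)$ with $d$ rows. For violation levels $\epsilon\le1/d$, we determine the worst case over all distributions, costs, and discarding rules, without convexity. For all $\epsilon>k/N$, we give an explicit bound that has no combinatorial prefactor. We then show that, for $\epsilon<1/d$, the worst case of optimal discarding over linear programs in $d$ variables, with one inequality per scenario, is at least a law whose Poisson limit is that of the largest eigenvalue of a complex Wishart matrix. For $d=2$, this law is exactly the worst case. It is also the exact worst case for the optimal *value* of feasible convex programs in two variables and of serial monotone programs in any dimension. A matching upper bound for general convex programs with $d\ge3$ is left open.

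**Key words.** scenario approach, chance-constrained optimization, sampling and discarding, comparison inequalities, last passage percolation, Wishart matrices

**AMS subject classifications.** 90C15, 90C25, 60E15, 60B20

## 1. Introduction.

Consider the uncertain program

$$\mathrm{UP}:\ \min_{x\in\mathcal X}c(x)\qquad\text{subject to: }x\in\mathcal X_\delta,\quad\delta\in\Delta,$$

and let $\mathbb P$ be a probability on $\Delta$. Given independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ with law $\mathbb P$, a decision $x$ has a true and an empirical measure of infeasibility,

$$V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\},\qquad K(x)=\#\{j:x\notin\mathcal X_{\delta^{(j)}}\}.$$

The chance-constrained program minimizes $c(x)$ subject to $V(x)\le\epsilon$; see [15]. Its sampled counterpart imposes $K(x)\le k$ instead. We ask how likely it is that the resulting decision has $V(x)>\epsilon$.

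For $k=0$ and convex programs in $d$ variables, Campi and Garatti [5] settled the question. Under existence, uniqueness, and interior-point assumptions, the probability is at most

$$\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i},\tag{1}$$

and fully-supported problems attain this value. With $k=0$, however, the violation vanishes as $N$ grows. Approaching the chance-constrained optimum requires $k$ to grow with $N$. The standard guarantee in that case, due to Campi and Garatti [6] and Calafiore [3], is

$$\binom{k+d-1}{k}\sum_{i=0}^{k+d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{2}$$

The prefactor comes from a union bound, and (2) is in general not exact.

The prefactor can be avoided by prescribing the removal rule, as in the randomized scheme of [7] and the cascade of [16], but these rules need not find the best constraints to remove. For optimal removal, Calafiore [4] derives bounds from the number of scenarios that determine the solution, a number that can reach $d(k+1)$.

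The first contribution of this paper concerns *separable* constraints

$$g_i(x)\ge\xi_i(\delta),\qquad i=1,\dots,d.\tag{3}$$

These are the joint chance constraints with random right-hand side of [15]. For them, (1) holds without convexity when $k=0$ [9]. When $k=\alpha N$, Luedtke and Ahmed [12] obtained sample sizes of order $(\epsilon-\alpha)^{-2}[d\ln\frac d{\epsilon-\alpha}+\ln\frac1\beta]$ for confidence $1-\beta$.

We show that, for $\epsilon\le1/d$, one explicit linear program is the worst separable program for all $N$ and $k$. As a consequence, for every $\epsilon>k/N$,

$$\mathbb P^N\{\exists x:\ K(x)\le k,\ V(x)>\epsilon\}\le2e^{-h}\sum_{i=0}^{d-1}\frac{h^i}{i!},\qquad h=N\epsilon-k-k\ln\frac{N\epsilon}k.\tag{4}$$

As in (1), the sum has $d$ terms, however many constraints are discarded.

The second contribution shows that general linear programs can be worse. For optimal discarding, no valid bound can lie below a second explicit law. As $N\to\infty$ with $N\epsilon$ fixed, this becomes the law of the largest eigenvalue of $GG^*$, where $G$ is a $d\times(k+1)$ complex Gaussian matrix. We prove matching upper bounds in the cases listed in Theorem 2. We have not been able to prove one for all convex programs.

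All the exact upper bounds rest on an exchange of two scenarios. This exchange is a form of the shifting used in extremal set theory [8], and it plays the role that Slepian's inequality [17] has for Gaussian processes. The closest precedent known to us is due to Adler and Brown [1], who identified the extremal distribution for the Gaussian limit of the bivariate empirical distribution function.

## 2. Main results.

Throughout, $d\ge1$, $0\le k<N$, and $0<\epsilon<1$. As in [5], the events considered are assumed to be measurable.

Both extremal laws come from one experiment. Suppose that $\epsilon\le1/d$, and take $d$ copies of $[0,\epsilon)$, called *rows*. Throw $N$ independent points. Each falls in any given row with probability $\epsilon$, at a uniform position, and misses all rows with probability $1-d\epsilon$. Let $\nu_i[a,b)$ count the points of row $i$ in $[a,b)$.

**DEFINITION 1** (extremal laws). *With the dependence on $d$ and $k$ understood, let*

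$$\Phi_N(\epsilon)=\Pr\Big\{\min_{a_i\ge0,\ a_1+\dots+a_d=\epsilon}\ \sum_{i=1}^d\nu_i[0,a_i)\le k\Big\},$$

$$\Psi_N(\epsilon)=\Pr\Big\{\min_{0=s_0\le s_1\le\dots\le s_d=\epsilon}\ \sum_{i=1}^d\nu_i[s_{i-1},s_i)\le k\Big\}.$$

*Let $\Phi_\infty(t)$ and $\Psi_\infty(t)$ be the same probabilities for rows $[0,t)$ carrying independent unit-rate Poisson processes.*

Conditioning on the number of points in the rows gives

$$\Phi_N(\epsilon)=\sum_{m=0}^N\binom Nm(d\epsilon)^m(1-d\epsilon)^{N-m}\varphi_m,\tag{5}$$

where $\varphi_m\in[0,1]$ depends on neither $N$ nor $\epsilon$. Thus $\Phi_N$ is continuous and $\Phi_N(t/N)\to\Phi_\infty(t)$. The same holds for $\Psi$.

**DEFINITION 2** (separable program). *UP is* separable with $d$ rows *if $\mathcal X_\delta$ is given by* (3), *with $\xi_i(\delta)\in[-\infty,\infty]$. The set $\mathcal X$, the real functions $c$ and $g_i$, and the joint law of $\xi$ are arbitrary.*

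By *optimal discarding* we mean minimizing $c(x)$ over $\{x\in\mathcal X:K(x)\le k\}$. For programs in $\mathbb R^d$, the lexicographically first minimizer is denoted by $x^*_{N,k}$.

The following separable program is called the *prototype*:

$$\max_{x\in[0,1/d]^d}\sum_{i=1}^dx_i\qquad\text{subject to: }x_i\le s,\tag{6}$$

where $\delta=(i,s)$ is uniform on $\{1,\dots,d\}\times[0,1/d)$.

**THEOREM 1.** *For a separable program with $d$ rows, let*

$$q_N=\mathbb P^N\{\exists x\in\mathcal X:\ K(x)\le k,\ V(x)>\epsilon\}.$$

(a) *If $\epsilon\le1/d$, then $q_N\le\Phi_N(\epsilon)$. For the prototype, $\mathbb P^N\{V(x^*_{N,k})>\epsilon\}=\Phi_N(\epsilon)$.*

(b) *For every $\epsilon$, $q_N\le2\Phi_\infty(N\epsilon)$. For $t>k$,*

$$\Phi_\infty(t)\le e^{-h}\sum_{i=0}^{d-1}\frac{h^i}{i!},\qquad h=t-k-k\ln\frac tk,\tag{7}$$

*where $h=t$ if $k=0$.*

(c) *Let $d,t\to\infty$ with $k/t\to\rho\in(0,1)$ and $h/d\to\ell$. Then $\Phi_\infty(t)\to0$ if $\ell>1$, and $\Phi_\infty(t)\to1$ if $\ell<1$.*

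In the second theorem, $d$ is the number of variables. Two further classes are needed.

**DEFINITION 3** (half-space program). *UP is a* half-space program *if $c$ is linear, $\mathcal X\subseteq\mathbb R^d$ is closed and convex, each $\mathcal X_\delta$ is a closed half-space or $\mathbb R^d$, and every instance with finitely many constraints (possibly none) has a unique solution.*

**DEFINITION 4** (serial program). *UP is* serial *if $\mathcal X=\mathbb R^d$, $c(x)=x_d$, and each scenario acts on one stage $i=i(\delta)$ through the constraint $x_i\ge f_\delta(x_{i-1})$. Here $x_0=0$, and $f_\delta:\mathbb R\to[-\infty,\infty)$ is nondecreasing and right-continuous.*

One may think of $x_i$ as a time in a timetable, and of $\delta$ as a disturbance on one leg of the route.

Let $J_{N,k}$ and $J_\epsilon$ be the infima of $c$ over $\mathcal X$ subject to $K(x)\le k$ and to $V(x)\le\epsilon$, respectively. On the event $J_{N,k}<J_\epsilon$, the sampled program promises a cost that no decision with $V(x)\le\epsilon$ can achieve.

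**THEOREM 2.** *Let $\epsilon<1/d$.*

(a) *The supremum of $\mathbb P^N\{V(x^*_{N,k})>\epsilon\}$ over half-space programs in $d$ variables is at least $\Psi_N(\epsilon)$. So is the supremum of $\mathbb P^N\{J_{N,k}<J_\epsilon\}$. Strictly feasible linear programs with $\mathcal X$ a box suffice for both statements.*

(b) *Every half-space program with $d=2$ satisfies $\mathbb P^N\{V(x^*_{N,k})>\epsilon\}\le\Psi_N(\epsilon)$, and equality is attained.*

(c) *The bound $\mathbb P^N\{J_{N,k}<J_\epsilon\}\le\Psi_N(\epsilon)$ holds for every serial program. It also holds when $d=2$, $c$ is linear, $\mathcal X$ and the $\mathcal X_\delta$ are closed and convex, and UP is feasible. Equality is attained in both classes.*

(d) *If $G$ is a $d\times(k+1)$ matrix of independent standard complex Gaussian entries, normalized so that $\mathbb E|G_{ij}|^2=1$, then*

$$\Psi_\infty(t)=\Pr\{\lambda_{\max}(GG^*)>t\}.\tag{8}$$

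Part (d) combines known facts from [10, 11, 14] and is included to identify the law. The proofs are given in sections 3 and 4.

### 2.1. Discussion.

1. Theorem 1 covers simultaneously all decisions that violate at most $k$ scenarios. It therefore applies to heuristic removal, local solvers, and mixed-integer programs. The number of decision variables plays no role.

2. Let $H$ be the upper $\beta/2$-quantile of the Gamma$(d,1)$ law. By Theorem 1(b), $q_N\le\beta$ as soon as
$$N\ge\frac1\epsilon\Big(k+\sqrt{2kH}+H\Big).\tag{9}$$
Indeed, for $k\ge1$, applying $\ln(1+z+z^2/2)\le z$ with $z=\sqrt{2H/k}$ gives $h\ge H$. Table 1 compares (7) with (2) for programs to which both apply with the same $d$.

*Table 1. Margin $N\epsilon-k$, rounded, that gives failure probability $10^{-5}$ in the limit $\epsilon\to0$ ($d=10$).*

| $k$ | 100 | 1000 | 10000 |
|---|---|---|---|
| from (7) | 98 | 263 | 788 |
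| from (2) | 127 | 390 | 1313 |

3. As an example, draw $N=25280$ points from an unknown distribution on $\mathbb R^5$. Membership in an axis-parallel box is a separable constraint with $d=10$. By (4), with probability at least $1-2\cdot10^{-5}$, *every* box that omits at most $1000$ of the points contains at least 95% of the mass.

4. For $d=2$, reversing the second row shows that $\Phi_N=\Psi_N$. The reflection principle gives $\varphi_m=1$ for $m\le2k+1$ in (5), and otherwise
$$\varphi_m=2^{-m}\Big[2\sum_{j=0}^k\binom mj+(m-2k-1)\binom mk\Big].$$
This is the law of the scan statistic with window $1-\epsilon$, computed by Naus [13]. What is new here is its extremality.

5. Let $k$ and $d$ grow proportionally, in the Poisson limit. By (9), separable programs need at most $N\epsilon\approx k+d+\sqrt{2kd}$. The eigenvalue in (8) is asymptotic to $(\sqrt k+\sqrt d)^2$ [11], so some linear programs need
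$$N\epsilon\approx k+d+2\sqrt{kd}.$$
Thus Theorem 1 cannot be extended to all convex programs.

6. We conjecture that $\mathbb P^N\{J_{N,k}<J_\epsilon\}\le\Psi_N(\epsilon)$ for feasible convex programs with linear cost in every dimension. This is not proved here for $d\ge3$. Nor do we prove Theorem 2(b) for planar constraints other than half-planes.

## 3. Proof of Theorem 1.

We first compare families of subsets of a finite population, and then let the population grow. A passage through finite populations is also used in [4].

**PART 1: COMPARISON IN A FINITE POPULATION.** Let $\Omega$ be a finite set, and let $S$ be a uniformly random subset of $\Omega$ of a given size. For two finite families of subsets with the same index set, write $(A_\alpha)\succeq(A'_\alpha)$ if

$$\Pr\{|S\cap A_\alpha|\ge r_\alpha\ \ \forall\alpha\}\ \ge\ \Pr\{|S\cap A'_\alpha|\ge r_\alpha\ \ \forall\alpha\}$$

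for every size of $S$ and all thresholds $r_\alpha$. We say that $S$ *passes* a family if it meets all its thresholds.

The relation $\succeq$ is transitive. It holds when $A_\alpha\supseteq A'_\alpha$ for all $\alpha$, and when the families differ by a permutation of $\Omega$. It also has the following property.

*Extension property.* Suppose that $(A_\alpha)\succeq(A'_\alpha)$ as families in $\Omega'\subseteq\Omega$, and let $R_\beta\subseteq\Omega\setminus\Omega'$. Then, for any map $\beta\mapsto\alpha(\beta)$,

$$(A_{\alpha(\beta)}\cup R_\beta)_\beta\succeq(A'_{\alpha(\beta)}\cup R_\beta)_\beta\quad\text{in }\Omega.$$

To see this, condition on $S\setminus\Omega'$. The set $S\cap\Omega'$ is then uniform of a known size, and the sets $R_\beta$ only shift the thresholds. Several thresholds on one set may be replaced by their maximum.

**LEMMA 1** (exchange). *Let $u\ne v$, and suppose that every $A_\alpha$ containing $v$ also contains $u$. Form $(A'_\alpha)$ by replacing $u$ with $v$ in some of the sets that contain $u$ but not $v$. Then $(A_\alpha)\succeq(A'_\alpha)$.*

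*Proof.* If $S$ contains both or neither of $u$ and $v$, the two families give the same counts. The other samples come in equally likely pairs $S_u=T\cup\{u\}$, $S_v=T\cup\{v\}$, with $u,v\notin T$. For every $\alpha$,

$$|S_u\cap A_\alpha|=\max\{|S_u\cap A'_\alpha|,|S_v\cap A'_\alpha|\},$$

$$|S_v\cap A_\alpha|=\min\{|S_u\cap A'_\alpha|,|S_v\cap A'_\alpha|\}.$$

If one member of the pair passes $(A'_\alpha)$, then $S_u$ passes $(A_\alpha)$. If both pass $(A'_\alpha)$, then both pass $(A_\alpha)$. Summing over the pairs proves the lemma. ∎

Take now $d$ ordered lists, each consisting of $n$ distinct elements of $\Omega$. Different lists may overlap. For a vector $m$ of nonnegative integers with $m_1+\dots+m_d\le n$, construct a set $A(m)$ as follows: for $i=1,\dots,d$ in turn, take the first $m_i$ entries of list $i$ that have not yet been taken. Let $A^0(m)$ be the set obtained from $d$ pairwise disjoint lists.

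**LEMMA 2.** *If $dn\le|\Omega|$, then $(A(m))_m\succeq(A^0(m))_m$.*

*Proof.* We use induction on $d$, the case $d=1$ being trivial. Let $D$ be the union of the first $d-1$ lists. Suppose that the last list meets $D$, and write it as

$$(\dots,u,f_1,\dots,f_l),\qquad u\in D,\quad f_1,\dots,f_l\notin D.$$

All the lists together have fewer than $dn$ elements, so some $f_{l+1}\in\Omega$ belongs to none of them. Delete $u$ from the last list, append $f_{l+1}$, and call the resulting family $(A'(m))$.

Each $A(m)$ intersects the sequence $(u,f_1,\dots,f_{l+1})$ in an initial segment. The set changes only if it took $u$ from the last list. In that case its segment is $\{u,f_1,\dots,f_{r-1}\}$ for some $r\in\{1,\dots,l+1\}$, and the change consists in replacing $u$ with $f_r$.

Perform these replacements in the order $r=1,2,\dots,l+1$. At step $r$, the sets already modified do not contain $f_r$, and every unmodified set containing $f_r$ contains $u$. Lemma 1 thus applies at each step, and $(A(m))\succeq(A'(m))$.

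The last list now has one fewer entry in $D$. By repetition it becomes disjoint from $D$, and then contributes simply its first $m_d$ entries. Apply the induction hypothesis in the complement of that list, and conclude by the extension property. ∎

Let $M=|\Omega|\ge dn$ and $|S|=N$, and fix distinct elements $e_{ij}\in\Omega$, $i\le d$, $j\le n$. Define

$$\Phi^{M,n}=\Pr\Big\{\min_{m_1+\dots+m_d=n}|S\cap\{e_{ij}:j\le m_i\}|\le k\Big\},$$

$$\Psi^{M,n}=\Pr\Big\{\min_{0=s_0\le\dots\le s_d=n}|S\cap\{e_{ij}:s_{i-1}<j\le s_i\}|\le k\Big\},$$

where the minima are over nonnegative integers.

**PROPOSITION 1.** *Fix $d$ orderings of $\Omega$, and let $dn\le M$. The probability that there exist initial segments $P_1,\dots,P_d$ of these orderings whose union has at least $n$ elements, at most $k$ of them in $S$, is at most $\Phi^{M,n}$.*

*Proof.* Use the first $n$ elements of each ordering as a list. Given the segments, put

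$$m_i=\min\{n,|P_1\cup\dots\cup P_i|\}-\min\{n,|P_1\cup\dots\cup P_{i-1}|\}.$$

Then $\sum_im_i=n$. The construction of $A(m)$ reproduces the successive unions as long as they have at most $n$ elements. At the first index $i$ where the union is larger, it stops inside $P_i$. Hence $A(m)\subseteq\bigcup_iP_i$. Apply Lemma 2 with threshold $k+1$ when $\sum_i m_i=n$, and threshold $0$ otherwise. ∎

**PART 2: PROOF OF (a).** Set $n=\lfloor\epsilon M\rfloor$, so that $dn\le M$. We first note that

$$\limsup_{M\to\infty}\Phi^{M,n}\le\Phi_N(\epsilon),\qquad\limsup_{M\to\infty}\Psi^{M,n}\le\Psi_N(\epsilon).\tag{10}$$

Indeed, throw $N$ uniform points into $M$ cells of length $1/M$. With probability tending to $1$ they occupy distinct cells, and on this event the occupied cells form a uniform $N$-subset. Each discrete event then implies the corresponding event of Definition 1 for rows of length $n/M$. Continuity of $\Phi_N$ and $\Psi_N$ gives (10).

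Extend the sample to $M$ independent scenarios, indexed by $\Omega=\{1,\dots,M\}$, and let

$$A_x=\{j\in\Omega:x\notin\mathcal X_{\delta^{(j)}}\}.$$

Suppose that the first $N$ scenarios admit an $x$ with $K(x)\le k$ and $V(x)>\epsilon$. Conditionally on them, the law of large numbers gives $|A_x|\ge n$ with probability tending to $1$. By Fatou's lemma,

$$q_N\le\liminf_{M\to\infty}\Pr\{\exists x:\ |A_x|\ge n,\ |S\cap A_x|\le k\},\tag{11}$$

where $S=\{1,\dots,N\}$. By exchangeability, $S$ may be replaced by a uniform $N$-subset independent of the scenarios.

Condition on all $M$ scenarios, and for each $i$ order $\Omega$ by decreasing $\xi_i$. Then

$$A_x=\bigcup_{i=1}^d\{j:\xi_i(\delta^{(j)})>g_i(x)\}$$

is a union of initial segments. Proposition 1, (10), and (11) yield $q_N\le\Phi_N(\epsilon)$.

For the prototype, $V(x)=\sum_ix_i$ and $K(x)=\sum_i\nu_i[0,x_i)$, with the rows extended to length $1/d$. Therefore $V(x^*_{N,k})\ge\epsilon$ is exactly the event defining $\Phi_N(\epsilon)$. Each coordinate of $x^*_{N,k}$ is either $1/d$ or the position of a sample point in its row. Since $\epsilon<1$, the event $V(x^*_{N,k})=\epsilon$ has probability zero. This proves (a).

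**PART 3: PROOF OF (b) AND (c).**

*Step 1 (dilution).* For large $N'$, draw $N'$ scenarios, each coming from $\mathbb P$ with probability $N/N'$ and being vacuous ($\xi=-\infty$) otherwise. This multiplies all violation probabilities by $N/N'$. Since $q_m$ is nonincreasing in $m$, part (a) gives

$$q_N\,\Pr\{\mathrm{Bin}(N',N/N')\le N\}\le\Phi_{N'}(N\epsilon/N').$$

Let $N'\to\infty$. A Poisson variable with integer mean $N$ has median $N$, so $q_N\le2\Phi_\infty(N\epsilon)$.

*Step 2 (one martingale per row).* For $\rho\in[0,1)$ and Poisson rows extended to $[0,\infty)$, put

$$Z_i(a)=e^{(1-\rho)a}\rho^{\nu_i[0,a)},\qquad0^0=1.$$

The right-continuous version of $Z_i$ is a nonnegative martingale starting at $1$, and it has the same supremum. The maximal inequality gives

$$\Pr\{\ln\sup_aZ_i(a)\ge z\}\le e^{-z},\qquad z\ge0.\tag{12}$$

Choose $\rho=k/t$. On the event defining $\Phi_\infty(t)$, some $a_1,\dots,a_d$ satisfy $\sum_i\ln Z_i(a_i)\ge h$. The rows are independent, so by (12) the sum $\sum_i\ln\sup_aZ_i(a)$ is stochastically dominated by a Gamma$(d,1)$ variable. This proves (7), and also the case $\ell>1$ of (c).

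*Step 3 (sharpness).* For $0<\rho<1$, the martingale has no upward jumps and tends to zero. Optional stopping then gives equality in (12). With $\lambda=-\ln\rho$ and $\theta=(1-\rho)/\lambda$, it follows that

$$\mathbb E\max_{a\ge0}\{\theta a-\nu_i[0,a)\}=1/\lambda.\tag{13}$$

The maximum is a convex function of $\theta$, and a maximizer $a_i^*$ is a subgradient of it. Hence $\mathbb Ea_i^*$ is the derivative of $1/\lambda$ with respect to $\theta$. Writing $\kappa(\rho)=1-\rho+\rho\ln\rho$ and using (13) once more, we obtain

$$\mathbb Ea_i^*=\frac1{\kappa(\rho)},\qquad\mathbb E\,\nu_i[0,a_i^*)=\frac\rho{\kappa(\rho)}.$$

In (c) we have $h/t\to\kappa(\rho)$. If $\ell<1$, choose $r\in(0,\rho)$ and $\eta>0$ such that

$$(1+\eta)r<\rho,\qquad(1+\eta)\,\ell\,\kappa(r)<\kappa(\rho).$$

Eventually $d'=\lceil(1+\eta)\kappa(r)t\rceil\le d$. Use the maximizers for parameter $r$ in $d'$ rows. By the law of large numbers, with probability tending to $1$ their total length exceeds $t$ and they contain at most $k$ points. Shortening them to total length $t$ shows that $\Phi_\infty(t)\to1$. ∎

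## 4. Proof of Theorem 2.

**PART 1: PROOF OF (a).** We use widely separated coefficients to make a linear inequality act like a disjunction, a device familiar from tropical linear programming [2].

Fix a large integer $m>d$, and let

$$B=9^{d(m+1)},\qquad\mathcal X=[0,B]^d,\qquad c(x)=-x_d-\frac1{dB}\sum_{i=1}^dx_i.$$

Put $x_0=0$ and $x_{d+1}=1$. For $1\le i\le d$ and $1\le j\le m$, scenario $(i,j)$ has probability $p=\epsilon/(m-d)$ and imposes

$$x_i\le9^{-j}x_{i-1}+9^jx_{i+1}.\tag{14}$$

For large $m$ we have $dmp\le1$, and the remaining probability goes to a vacuous scenario.

The point $(\frac12,\dots,\frac12)$ is strictly feasible. The feasible set of every finite instance is compact and closed under coordinatewise maxima. It therefore has a greatest element, which is the unique solution.

*Step 1 (every cheap decision is often violated).* Suppose that $x\in\mathcal X$ and $c(x)\le1-9^{m+1}$. Then $x_d\ge9^{m+1}-2\ge3\cdot9^m$. Let $i_0\ge0$ be the last index with $x_{i_0}=0$, and define

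$$t_i=\log_9(x_i/x_{i+1}),\qquad i_0\le i\le d.$$

Thus $t_{i_0}=-\infty$ and $t_d\ge m+\frac12$. For $i>i_0$, constraint (14) is violated exactly when

$$9^{t_{i-1}-j}+9^{j-t_i}<1.\tag{15}$$

All but at most $d-1$ of the integers $j\in\{1,\dots,m\}$ are at distance at least $\frac12$ from every $t_i$. For such a $j$, take the first $i$ with $t_i>j$. The left-hand side of (15) is then at most $\frac23$. Hence $V(x)\ge(m-d+1)p>\epsilon$.

*Step 2 (every path gives a cheap decision).* Given integers $0=s_0\le\dots\le s_d=m$, set $t_i=s_i+\frac12$ for $1\le i<d$, $t_d=m+1$, and $x_i=9^{t_i+\dots+t_d}$. Then $x\in\mathcal X$ and $c(x)\le-9^{m+1}$. By (15), this point violates only scenarios $(i,j)$ with $s_{i-1}<j\le s_i$. If these scenarios occur at most $k$ times in the sample, Step 1 gives both $V(x^*_{N,k})>\epsilon$ and $J_{N,k}<J_\epsilon$.

*Step 3 (the limit).* Generate the sample by the experiment of Definition 1, with rows of length $mp$ cut into $m$ cells. As $m\to\infty$, with probability tending to $1$ no two points have the same index $j$. The minimum over real paths is then attained at cell boundaries. Both events in (a) thus have probability at least $\Psi_N(mp)-o(1)$, which tends to $\Psi_N(\epsilon)$.

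**PART 2: PROOF OF (b).** Fix a population of $M$ scenarios, let $n=\lfloor\epsilon M\rfloor$, and let $x^*$ be the result of optimal discarding on a uniform $N$-subset $S$. We show that

$$\Pr\{|A_{x^*}|\ge n\}\le\Phi^{M,n}.\tag{16}$$

The limit argument of (10) and (11) then gives the bound, because $\Phi_N=\Psi_N$ for $d=2$. The prototype attains it.

*Step 1 (ordering the solutions).* List the distinct solutions of all subfamilies of the population as $p_1,\dots,p_r$, by increasing cost, with ties ordered lexicographically. By uniqueness, $p_r$ is the solution for the whole population, and $x^*$ is the first $p_j$ with $|S\cap A_{p_j}|\le k$.

Replace $\mathcal X$ by the convex hull of the $p_j$. This changes none of the solutions, and each is now the unique minimizer of a linear function on a polytope. Add $(\eta,\eta^2)$ to the cost vector. For sufficiently small $\eta>0$, the solutions are still unchanged, the new cost increases strictly along the list, and no constraint boundary is parallel to its level lines.

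Orient the level lines in a common direction. Each nonvacuous constraint bounds the position on these lines either from below or from above, which divides the constraints into two types. Let $w(z)\in\mathbb N^2$ count the constraints of each type violated by $z$.

*Step 2 (one level line).* Let $L_j$ be the intersection of $\mathcal X$ with the level line through $p_j$. Two facts hold.

(i) For $i\le j$, some $z\in L_j$ has $A_z\subseteq A_{p_i}$. Take $z$ on the segment from $p_i$ to $p_r$.

(ii) For $z\in L_j$, some $i\le j$ has $A_{p_i}\subseteq A_z$. Take the solution for the constraints that $z$ satisfies.

Consequently,

$$\{x^*\in\{p_1,\dots,p_j\}\}=\{\exists z\in L_j:\ |S\cap A_z|\le k\}.\tag{17}$$

For $z\in L_j$, the violated constraints of each type form an initial segment of an ordering of that type which depends only on $j$.

*Step 3 (common orderings).* Fix one reference ordering of each type, the same for all $j$. Let $R(a,b)$ be the union of their initial segments of lengths $a$ and $b$, and put

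$$F_i=\{|S\cap R(w(p_i))|\le k\}.$$

A single permutation of $\Omega$ maps $A_z$ to $R(w(z))$ for all $z\in L_j$. Moreover, the inclusions in (i) and (ii) imply the same inclusions between the sets $R(w(\cdot))$. Hence the event (17) has probability $\Pr(F_1\cup\dots\cup F_j)$. Taking differences in $j$,

$$\Pr\{x^*=p_j\}=\Pr\big(F_j\setminus(F_1\cup\dots\cup F_{j-1})\big).$$

Sum over the $j$ with $|A_{p_j}|\ge n$. The events on the right are disjoint, and each implies that some $R(a,b)$ with $a+b\ge n$ contains at most $k$ elements of $S$. Extend the two reference orderings to $\Omega$ and apply Proposition 1 to obtain (16).

**PART 3: PROOF OF (c).** It suffices to prove $\mathbb P^N\{J_{N,k}<\gamma\}\le\Psi_N(\epsilon)$ for each real $\gamma<J_\epsilon$, and then to let $\gamma\uparrow J_\epsilon$. Every $x\in\mathcal X$ with $c(x)=\gamma$ has $V(x)>\epsilon$.

**PART 3a: CONVEX PROGRAMS IN TWO VARIABLES.** Let $x^0$ be feasible for UP, so that $c(x^0)>\gamma$. If $K(x)\le k$ and $c(x)<\gamma$, the segment from $x$ to $x^0$ meets the line $\{c=\gamma\}$ at a point $z$ with $K(z)\le k$.

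On this line each $\mathcal X_\delta$ is a closed interval, possibly empty or unbounded. In a coordinate $y$ on the line, it has the form $y\ge\xi_1(\delta)$, $-y\ge\xi_2(\delta)$. Theorem 1(a) with two rows gives the bound, and the prototype attains it.

**PART 3b: SERIAL PROGRAMS.** We need a second consequence of Lemma 1.

**LEMMA 3.** *Let $C(a,b)$, for integers $0\le a\le b\le m$, be finite sets that increase with the interval $[a,b]$ and satisfy $|C(a,b)|\ge b-a$. There are distinct $e_1,\dots,e_m\in C(0,m)$ such that, as families in $C(0,m)$,*

$$(C(a,b))\succeq(\{e_{a+1},\dots,e_b\}).$$

*Proof.* We first shrink the sets to size exactly $b-a$, preserving monotonicity. Replace $C(a,a)$ by the empty set and $C(a,a+1)$ by one of its singletons. For $b-a\ge2$, proceed by increasing length. The shrunken sets for $(a+1,b)$ and $(a,b-1)$ both contain the one for $(a+1,b-1)$, so their union has at most $b-a$ elements. Complete this union to size $b-a$ within $C(a,b)$. We may thus assume that $|C(a,b)|=b-a$.

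Let $v$ be the only element of $C(0,m)\setminus C(0,m-1)$. Suppose that $v\notin C(a,m)$ for some $a<m$, and take the smallest such $a$. Then $a\ge1$. Let $u$ be the only element of $C(a,m)\setminus C(a,m-1)$.

The sets containing $v$ are exactly the $C(a',m)$ with $a'<a$, and all of them contain $u$. By Lemma 1, we may replace $u$ with $v$ in every $C(a',m)$, $a'\ge a$, that contains $u$.

This operation amounts to applying the transposition of $u$ and $v$ to all the sets $C(\cdot,m)$, so they remain nested. The inclusions $C(a',m-1)\subseteq C(a',m)$ also survive: for $a'<a$ nothing changes, and for $a'\ge a$ the smaller set contains neither $u$ nor $v$. The new family therefore satisfies the hypotheses, and now $v\in C(a,m)$.

By repetition, we reach $C(a,m)=C(a,m-1)\cup\{v\}$ for all $a<m$. Set $e_m=v$, and conclude by induction on $m$ and the extension property. ∎

*Step 1 (a finite grid).* Suppose that $K(x)\le k$ and $x_d<\gamma$. Raise $x_d$ to $\gamma$, and then raise $x_{d-1},\dots,x_1$ in turn to slightly larger rational values. By right-continuity, this can be done while preserving the finitely many satisfied sample constraints.

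It is thus enough to bound, uniformly over finite nonempty sets $\mathcal G\subset\mathbb Q$, the probability that some $x\in\mathcal G^{d-1}\times\{\gamma\}$ has $K(x)\le k$. Take a population of $M$ scenarios and $n=\lfloor\epsilon M\rfloor$. With probability tending to $1$, all these finitely many points have $|A_x|\ge n$. Fix such a population.

*Step 2 (a shortest-path potential).* Put $\mathcal G_0=\{0\}$, $\mathcal G_d=\{\gamma\}$, and $\mathcal G_i=\mathcal G$ otherwise. Let $B_i(y,y')$ be the set of indices of the stage-$i$ scenarios with $f_\delta(y)>y'$. It increases with $y$ and decreases with $y'$, and $A_x$ is the disjoint union of the sets $B_i(x_{i-1},x_i)$. Define

$$\phi_0(0)=0,\qquad\phi_i(y')=\min_{y\in\mathcal G_{i-1}}\{\phi_{i-1}(y)+|B_i(y,y')|\},\quad y'\in\mathcal G_i.$$

Then $\phi_d(\gamma)\ge n$.

Call integers $a<b$ *admissible at stage $i$* if $a\ge\min\phi_{i-1}$ and $b\le\min\{n,\max\phi_i\}$. For such a pair, let $C_i(a,b)=B_i(y,y')$, where $y$ is the smallest grid point with $\phi_{i-1}(y)\le a$, and $y'$ is the largest with $\phi_i(y')\ge b$. Put $C_i(a,a)=\emptyset$. These sets increase with $[a,b]$, and the definition of $\phi_i$ gives $|C_i(a,b)|\ge b-a$.

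For a grid point $x$, let

$$s_i=\min\{n,\max_{j\le i}\phi_j(x_j)\}.$$

Then $0=s_0\le\dots\le s_d=n$. If $s_{i-1}<s_i$, we have $\phi_{i-1}(x_{i-1})\le s_{i-1}$ and $\phi_i(x_i)\ge s_i$, so the pair is admissible. It also follows that

$$\bigcup_iC_i(s_{i-1},s_i)\subseteq A_x.\tag{18}$$

*Step 3 (straightening).* Different stages use disjoint parts of $\Omega$. Apply Lemma 3 to the admissible range of each stage in turn, together with the extension property. This replaces the left-hand side of (18) by $\{e_{ij}:s_{i-1}<j\le s_i\}$, with distinct $e_{ij}$. The probability that some member of the family contains at most $k$ elements of $S$ does not decrease.

Since $dn\le M$, the $e_{ij}$ can be completed to a $d\times n$ array, so this probability is at most $\Psi^{M,n}$. Now (10) gives the bound.

*Step 4 (equality).* Let $\delta=(i,s)$ be uniform on $\{1,\dots,d\}\times[0,1/d)$. It acts at stage $i$, with $f_\delta(y)=-s$ for $y\ge-s$ and $f_\delta(y)=-\infty$ otherwise. Writing $t_i=-x_i$, the scenario is violated exactly when $t_{i-1}\le s<t_i$.

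Hence $V(x)\ge\min\{t_d,1/d\}$, with equality when $0\le t_1\le\dots\le t_d$. This gives $J_\epsilon=-\epsilon$. On the event defining $\Psi_N(\epsilon)$, the last segment of the path can almost surely be prolonged without meeting another point, so $J_{N,k}<J_\epsilon$. The bound is therefore attained.

**PART 4: PROOF OF (d).** For Poisson rows, let

$$D_1(t)=\nu_1[0,t),\qquad D_i(t)=\min_{0\le s\le t}\{D_{i-1}(s)+\nu_i[s,t)\}.$$

Then $\Psi_\infty(t)=\Pr\{D_d(t)\le k\}$. The $D_i$ are the departure processes of exponential queues in series [14]. The $j$th jump time $T_{ij}$ of $D_i$ is the first point of row $i$ after $\max\{T_{i-1,j},T_{i,j-1}\}$, with $T_{0j}=T_{i0}=0$. By memorylessness,

$$T_{ij}=\max\{T_{i-1,j},T_{i,j-1}\}+E_{ij},$$

with independent unit exponential variables $E_{ij}$.

Thus $T_{d,k+1}$ is the last passage time across a $d\times(k+1)$ array of such variables [10]. By Johansson's theorem [11, Proposition 1.4], this time has the law of $\lambda_{\max}(GG^*)$. Since $D_d(t)\le k$ and $T_{d,k+1}>t$ agree almost surely, (8) follows. ∎
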